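# The Worst-Case Cost of Infrequent Acknowledgments in Ad Hoc Networks With Delay Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the timely throughput available with per-slot feedback survives when acknowledgments are infrequent. The network is single-hop, with an arbitrary interference graph and independent Bernoulli channels. Suppose first that all packets share an arrival time and a deadline, and that the whole network reports $r$ times per frame, where $r$ divides the frame length. In the limit of small success probabilities, the worst-case fraction of the capacity region that survives is exactly $1-\exp(1-(1+1/r)^r)$. For success probabilities at most $c$, it is within $0.55c$ of this value. The fraction stays below $0.821$, and the loss persists when $r$ is a small power of the frame length. If instead each packet may be polled $r$ times at moments chosen by the scheduler, the worst-case loss is $(2+o(1))/r$, for arbitrary success probabilities and heterogeneous deadlines.

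## I. Introduction

This paper concerns the amount of feedback needed to schedule packets with deadlines over unreliable links. Hou, Borkar and Kumar [1] introduced the frame model for such traffic at an access point. Jaramillo, Srikant and Ying [2] gave optimal schedulers for ad hoc networks with heterogeneous deadlines, both when acknowledgments arrive once per frame and when they arrive after every slot. On a ten-link example they found the resulting rates to be within 2% of each other, and suggested the first model as an approximation to the second.

We study the range between these extremes. *If acknowledgments are collected $r$ times per frame, what fraction of the per-slot capacity region can be guaranteed? Does it approach one as $r$ grows?*

Delayed acknowledgments at a single base station were studied in [3]. In stochastic optimization, the comparison between no feedback and full feedback is called the adaptivity gap [4], and the constant $1-1/e$, which is our case $r=1$, is familiar from [5]. For limited adaptivity, a fraction $1-1/e-\epsilon$ is obtained in [6] for adaptive submodular maximization with polylogarithmically many rounds. Trade-offs with few rounds are known for covering [7] and knapsack [8] problems. The closest work is that of Crutchfield et al. [9], who schedule unreliable jobs in rounds and obtain an $O(\log\log n)$ approximation of the expected makespan. We use their observation that a job which survives a round must also be expensive for the optimal policy. To our knowledge, no earlier work determines the worst-case fraction in our problem for any $r\ge2$, or decides whether it tends to one.

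Our contributions are the following.

1. For a common deadline and a frame length divisible by $r$, we convert any per-slot policy into an $r$-round policy. A link with success probability $c$ keeps at least a fraction $\alpha_r-0.55c$ of its throughput, where
$$\alpha_r=1-\exp\big(1-(1+1/r)^r\big).$$
Thus $\alpha_1\approx0.632$, $\alpha_2\approx0.713$, $\alpha_3\approx0.746$, and $\alpha_r<0.821$ for all $r$.
2. For every $r$ we construct interference graphs of size polynomial in $r$ which show that $\alpha_r$ cannot be improved. The bound holds regardless of computational effort.
3. We show that the loss is due to all links reporting at the same times. With $r$ separately timed polls per packet, the worst-case loss over all graphs, channels and deadlines is $(2+o(1))/r$.
4. We treat two neighboring cases. With heterogeneous arrival times and deadlines, the worst-case fraction for $r$ rounds is $1-1/e$ for every $r$. In colocated networks with a common deadline, it tends to one.

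Section II describes the model. Sections III and IV treat network-wide and per-packet feedback, and Section V concludes. The proofs are in the appendixes.

## II. Network Model

We use the per-slot feedback model of [2]. A frame has $T$ slots. The links are the vertices of an interference graph, and the links scheduled in a slot must form an independent set. A transmission on link $l$ succeeds with known probability $c_l\in(0,1]$, independently across links and slots. We write $q_l=1-c_l$ and use the convention $0^0=1$.

The arrivals of a frame are known when it begins. Each packet may be sent only in its *window*, which runs from its arrival to its deadline. The network has a *common deadline* if every window is the whole frame. It is *colocated* if the interference graph is complete.

We assume one packet per link. All our guarantees hold for each packet separately, so they extend to the random arrivals of [2]: condition on the arrivals, and treat the packets of one link as mutually interfering links.

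Let $\mu_l(\rho)$ be the probability that policy $\rho$ delivers the packet of link $l$. A packet may be repeated without knowing whether it has been received, but it counts only once. Policies may be randomized. We compare three kinds of feedback.

1. *Per-slot feedback.* Every outcome is known at the end of its slot.
2. *$r$ rounds.* The frame is divided into at most $r$ consecutive rounds. The length and the schedule of a round are chosen when it begins, and all its outcomes are reported when it ends.
3. *$r$ polls.* At the end of any slot, the scheduler may ask whether a given packet has been received, and it is answered at once. It may ask at most $r$ times per packet and gets no other feedback.

The capacity regions $\mathcal C$, $\mathcal C_r$ and $\mathcal C_r^{\rm poll}$ consist of the non-negative vectors dominated by $\mu(\rho)$ for some policy of the respective kind. The channel law is the same in all three cases, so only the feedback is being compared. (In the per-frame model of [2], the channel is also held constant during a frame.)

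**Definition 1.** The *retained fraction* of a region $\mathcal C'$ is the largest $\gamma\le1$ such that $\gamma\,\mathcal C\subseteq\mathcal C'$. ◇

As in [9], we draw the channel randomness in advance. Let $X_l$ be the index of the first successful attempt on link $l$. These variables are independent, with $Pr(X_l>n)=q_l^n$.

We may assume that a per-slot policy never repeats a delivered packet. Once its random seed is fixed, the set that it schedules in slot $t$ is a function $s_t(X)$. Let $y_l(X_{-l})$ be the number of attempts it makes on link $l$ if all of them fail. This run agrees with the actual run up to attempt $X_l$, which gives the following fact.

**Fact 1.** The policy makes $\min\{X_l,y_l(X_{-l})\}$ attempts on link $l$, and $\mu_l(\rho)=E\big[1-q_l^{\,y_l(X_{-l})}\big]$. ◇

## III. Network-Wide Feedback

In Sections III-A and III-B, the deadline is common and $r$ divides $T$.

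### A. Scheduler

Let $\rho$ be a per-slot policy, for instance the one selected for the current frame by the scheduler of [2]. Draw its seed once. The *resampling policy* uses $r$ rounds of equal length. It fills each slot of a round independently, as follows.

1. Draw $X'$ from the conditional law of $X$ given the history at the start of the round.
2. Draw $t$ uniformly from $\{1,\dots,T\}$.
3. Schedule $s_t(X')$.

One bit per link and round, telling whether the packet has been received, is enough. The conditional law is then a product of geometric laws restricted to intervals. The policy combines posterior sampling [10] with the standard device of following a random path of an adaptive policy (see, e.g., [11]).

For $c\in(0,1]$, define
$$b_0=1,\qquad 1-cb_{k+1}=(1-cb_k)e^{-cb_k/r},\qquad \alpha_r(c)=1-\exp\Big(-\frac1r\sum_{k=0}^{r-1}b_k\Big).\tag{1}$$

**Theorem 1.** Suppose the deadline is common and $r$ divides $T$. For every interference graph and every per-slot policy $\rho$, the resampling policy delivers packet $l$ with probability at least $\alpha_r(c_l)\mu_l(\rho)$, for all $l$. Moreover,
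$$\alpha_r(c)\ge\max\{1-1/e,\ \alpha_r-0.55c\},$$
and $\alpha_r(c)>1-1/e$ whenever $r\ge2$ and $c<1$. ◇

To see where $\alpha_r$ comes from, suppose that $c$ is small and that $\rho$ delivers almost every packet. Measure service in units of $1/c$ attempts. A packet that has survived service $z$ has conditional mean requirement $1+z$, so the next round gives it about $(1+z)/r$. Each round therefore multiplies $1+z$ by $1+1/r$, and the final loss probability is about $e^{-z}$.

### B. A Matching Upper Bound

The resampling policy discards the order in which $\rho$ uses its slots. The next result shows that, for small success probabilities, no policy has a better worst case.

**Theorem 2.** For all $\epsilon,c\in(0,1]$ there is a constant $K$ with the following property. For every $r\ge1$ there is a network with a common deadline, at most $(2r)^K$ links, success probabilities at most $c$, and a frame length $T\le(2r)^K$ divisible by $r$, such that:

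1. some per-slot policy has $\mu_l\ge1-\epsilon$ for all $l$;
2. every $r$-round policy has $\mu_l\le\alpha_r+\epsilon$ for some $l$. ◇

Together, the two theorems give the following.

**Corollary 1.** Let $\gamma_r(c)$ be the infimum of the retained fraction of $\mathcal C_r$ over networks with a common deadline, $T$ divisible by $r$, and success probabilities at most $c$. Then $\alpha_r-0.55c\le\gamma_r(c)\le\alpha_r$. In particular,
$$\lim_{c\to0}\gamma_r(c)=1-\exp\big(1-(1+1/r)^r\big).\qquad ◇$$

In Theorem 2 we have $r\ge T^{1/K}/2$. So an arbitrarily small loss requirement can be feasible with per-slot feedback, while some link loses more than 17% of its packets with $T^{1/K}/2$ reports per frame. The same holds if every transmission is acknowledged with a delay of $T/r$ slots, since such a policy can be run in $r$ equal rounds.

The construction starts from a large group of links, of which a fraction $e^{-s}$ may transmit in phase $s$. If the phases are used in increasing order, this is just enough to serve every pending packet. If they are mixed, and a fraction $u$ of the packets is pending, a pending packet gets average service at most
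$$\int_0^\infty\min\{1,e^{-s}/u\}\,ds=1+\ln(1/u)$$
per frame. This is the rate $1+z$ found above. We force the phases to be mixed by nesting the construction over many time scales, an idea used for ordering problems in [12]. The nested copies also enforce the limits on the group through pairwise interference alone.

### C. Heterogeneous Delays

When the windows differ, additional rounds do not improve the worst case.

**Proposition 1.** For every $r\ge1$, the infimum of the retained fraction of $\mathcal C_r$ over networks with arbitrary windows is $1-1/e$. ◇

## IV. Per-Packet Feedback

In Sections IV-A and IV-B, the graph, the windows and the success probabilities are arbitrary.

### A. Scheduler

We run a given per-slot policy $\rho$ on fictitious outcomes that have exactly the right law. Each packet is handled independently, so we omit its index. If $c=1$, no feedback is needed. Otherwise let $v_n=q^{n/2}$, draw $\xi$ uniformly from $(0,1)$, and poll after attempt $n$ if and only if $[v_n,v_{n-1})$ contains one of the points
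$$(i+\xi)/r,\qquad i=0,\dots,r-1.$$
This uses at most $r$ polls. Square-root rules for spacing inspections are classical in reliability theory [13].

Let $X^+$ be the first polled attempt number that is at least $X$, or $\infty$ if there is none. Draw a give-up count $\Gamma$, independent of $(X,\xi)$, with
$$Pr(\Gamma>n)=\frac{q^n}{Pr(X^+>n)}.\tag{2}$$
Appendix C shows that (2) defines a distribution. The *polling policy* tells $\rho$ that attempt number
$$X'=\min\{X^+,\Gamma\}$$
succeeded and that all earlier attempts failed. Whether $X'=n$ is known just after attempt $n$, so the policy is causal. By (2), $X'$ has the same law as $X$.

### B. Performance Results

**Theorem 3.** Let $r\ge1$. In every network, the polling policy delivers packet $l$ with probability at least
$$\Big(1-\frac{q_l+\sqrt{q_l}}{r}\Big)\mu_l(\rho).$$
The infimum $\gamma_r^{\rm poll}$ of the retained fraction of $\mathcal C_r^{\rm poll}$ over all networks satisfies
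$$1-\frac2r\le\gamma_r^{\rm poll}\le1-\frac{2}{(\sqrt{r+1}+\sqrt2)^2}.\qquad ◇$$

For example, twelve polls per packet guarantee a fraction $5/6$, which no fixed number of network-wide rounds can guarantee.

### C. Rounds in Colocated Networks

In a colocated network with a common deadline, the polls can be moved to the ends of rounds at little cost. Theorem 2 therefore depends on having a more general interference graph.

**Corollary 2.** In a colocated network with a common deadline and $T$ divisible by $r$, the retained fraction of $\mathcal C_r$ is at least $1-4/\sqrt r$. ◇

## V. Conclusions

The value of a limited number of acknowledgments depends on how they are timed. With a common deadline and small success probabilities, $r$ network-wide reports retain a worst-case fraction $\alpha_r$, which is bounded away from one. With $r$ separately timed polls per packet, the worst-case loss is asymptotically $2/r$.

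We have not determined $\gamma_r(c)$ for fixed $c>0$ and $r\ge2$, where our bounds differ by up to $0.55c$. We also do not know whether the graphs of Theorem 2 can be replaced by geometric ones.

## Appendix A: Proof of Theorem 1

Fix the seed of $\rho$ and a link $l$. Write $c=c_l$, $q=q_l$ and $\theta=1/r$. Let $G$ have the law of $X_l$, and let $(P_t)_{t\ge0}$ be a unit-rate Poisson process. For $n\ge0$ and $y\in\{0,1,\dots,\infty\}$, define
$$\lambda(n,y)=\theta E[\min\{n+G,y\}].$$
This function is nondecreasing in both arguments, with $\lambda(0,y)=\theta(1-q^y)/c$ and $\lambda(n,\infty)=\theta(n+1/c)$. Conditioning on whether $G=1$ gives
$$\lambda(n,y)-q\lambda(n+1,y)=\theta c\min\{n+1,y\}.\tag{3}$$
Define
$$\Psi_0(n,y)=q^n,\qquad \Psi_{k+1}(n,y)=E\big[\Psi_k(n+P_{\lambda(n,y)},y)\big],$$
and let $D_k(n,y)=\Psi_k(n,y)-\Psi_k(n+1,y)$.

**Lemma 1.** For all $k$, we have $D_k\ge0$ and $D_k(n+1,y)\le qD_k(n,y)$, and $D_k(n,y)$ is nonincreasing in $y$. ◇

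*Proof.* The claims hold for $D_0(n,y)=cq^n$. For a non-negative sequence $\delta$ with $\delta(j+1)\le q\delta(j)$, and for $0\le t\le t'$, let
$$H(\delta;t,t')=E\Big[\sum_{j=P_t}^{P_{t'}}\delta(j)\Big].$$
This is non-negative, and it is linear and monotone in $\delta$. Its partial derivatives are
$$\partial_tH=-E[\delta(P_t)],\qquad \partial_{t'}H=E[\delta(P_{t'}+1)]\le qE[\delta(P_t)].$$
Hence $H$ does not increase along a line segment on which both $t'$ and $t-qt'$ are nondecreasing.

By definition,
$$D_{k+1}(n,y)=H\big(D_k(n+\cdot\,,y);\ \lambda(n,y),\ \lambda(n+1,y)\big).$$
By (3), raising $n$ or $y$ in the last two arguments moves them along such a segment. By induction, raising $n$ by one in the first argument multiplies each term by at most $q$, and raising $y$ there increases no term. ∎

**Step 1: Comparison with $\Psi_r$.** Consider the run of the resampling policy in which every attempt on $l$ fails, with the same coins and the same $X_{-l}$. Let $n_i$ be the number of attempts on $l$ in its first $i$ rounds. The actual run delivers the packet if and only if $X_l\le n_r$. Since $n_r$ is independent of $X_l$, the loss probability is $E[q^{n_r}]$.

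Let $Y=y_l(X_{-l})$, and let $\mathcal F_i$ be generated by the coins and reports of the first $i$ rounds of this modified run. Given the coins, a sequence of reports occurs exactly when each $X_{l'}$, $l'\ne l$, lies in a certain interval. The conditional law of $X_{-l}$ given $\mathcal F_i$ is therefore the law from which the policy draws $X'_{-l}$. The policy draws $X'_l$ independently, as $n_i+G$.

By Fact 1, given $\mathcal F_i$, the increment $n_{i+1}-n_i$ is binomial with mean
$$\bar\lambda=E[\lambda(n_i,Y)\mid\mathcal F_i].$$
It depends only on fresh coins, so it is conditionally independent of $Y$.

Put $k=r-i-1$ and $f(t,y)=E[\Psi_k(n_i+P_t,y)]$, where the expectation is over $P_t$ only. By Lemma 1, $\Psi_k(\cdot,y)$ is convex. A binomial variable is smaller in convex order than the Poisson variable with the same mean, so
$$E[\Psi_k(n_{i+1},Y)\mid\mathcal F_i]\le E[f(\bar\lambda,Y)\mid\mathcal F_i].\tag{4}$$

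Lemma 1 also shows that $\partial_tf(t,y)=-E[D_k(n_i+P_t,y)]$ is nondecreasing in both $t$ and $y$. Convexity in $t$ gives
$$\Psi_{k+1}(n_i,Y)=f(\lambda(n_i,Y),Y)\ge f(\bar\lambda,Y)+\partial_tf(\bar\lambda,Y)\,\big(\lambda(n_i,Y)-\bar\lambda\big).$$
The conditional mean of the last term is the covariance of two nondecreasing functions of $Y$, so it is non-negative. With (4), this yields $E[\Psi_k(n_{i+1},Y)]\le E[\Psi_{k+1}(n_i,Y)]$. Iterating,
$$E[q^{n_r}]\le E[\Psi_r(0,Y)].\tag{5}$$

**Step 2: Reduction to $y=\infty$.** The function $t\mapsto E[\sum_{j<P_t}D_k(j,\infty)]$ is concave and vanishes at zero. Since $\lambda(0,y)=(1-q^y)\lambda(0,\infty)$, Lemma 1 gives
$$\Psi_k(0,y)-\Psi_{k+1}(0,y)=E\Big[\sum_{j<P_{\lambda(0,y)}}D_k(j,y)\Big]\ge(1-q^y)\big[\Psi_k(0,\infty)-\Psi_{k+1}(0,\infty)\big].$$
Summing over $k<r$,
$$1-\Psi_r(0,y)\ge(1-q^y)\big(1-\Psi_r(0,\infty)\big).\tag{6}$$
Using $E[z^{P_t}]=e^{-t(1-z)}$ and (1), induction on $k$ gives
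$$\Psi_k(n,\infty)=(1-cb_k)^n\exp\Big(-\theta\sum_{j<k}b_j\Big).$$
Thus $1-\Psi_r(0,\infty)=\alpha_r(c)$. The throughput guarantee follows from (5), (6) and Fact 1.

**Step 3: Estimates for $\alpha_r(c)$.** By (1), $1\le b_k\le1/c$, and $b_1>1$ if $c<1$. This proves the comparisons with $1-1/e$.

Next, $b_{k+1}=b_k+(1-cb_k)(1-e^{-\theta cb_k})/c$. Since $x-x^2/2\le1-e^{-x}\le x$,
$$(1+\theta)(b_k-\theta cb_k^2)\le b_{k+1}\le(1+\theta)b_k.$$
With $B_k=(1+\theta)^k$, induction gives $0\le B_k-b_k\le cB_k(B_k-1)$. As $\theta B_k=B_{k+1}-B_k$, we obtain
$$0\le(B_r-1)-\theta\sum_{k<r}b_k\le c\int_1^e(x-1)\,dx=\frac{c(e-1)^2}2.$$
Both $B_r-1$ and $\theta\sum_{k<r}b_k$ are at least one. Hence $\alpha_r-\alpha_r(c)\le c(e-1)^2/(2e)\le0.55c$. ∎

## Appendix B: Proof of Theorem 2

We assume that $1/\epsilon\ge2$ is an integer, and prove the two claims with $3\epsilon$ and $8\epsilon$ in place of $\epsilon$. Rescaling $\epsilon$ then gives the theorem. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

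### A. The Network

Let $\eta=-\ln(1-\epsilon)\le2\epsilon$, and choose $k$ with $(1-\epsilon)^k\le\epsilon$. For $m$ a multiple of $\epsilon^{-k}$, let $m_j=m(1-\epsilon)^{j-1}$ for $1\le j\le k$. Consider the chain
$$U_0=m,\qquad U_j=U_{j-1}-\mathrm{Bin}(\min\{U_{j-1},m_j\},\epsilon).\tag{7}$$
By the law of large numbers, $U_j/m\to(1-\epsilon)^j$ in probability as $m\to\infty$. Fix $m\ge\epsilon^{-5}$ such that $E[U_k]\le2\epsilon m$.

Let $K_j=\binom m{m_j}$. Choose a common multiple $M$ of the $K_j$ with $k\sqrt{2^m/M}\le\epsilon$, and put $N=Mk$ and $R=N/\epsilon$. All these numbers depend only on $\epsilon$. Finally, let
$$D=\big\lceil32k^2R^2\epsilon^{-2}(1+\ln r)\big\rceil,\qquad T_d=r\lceil1/c\rceil N^d.$$

The network $\mathcal G_0$ has no links. For $d\ge1$, the network $\mathcal G_d$ has three kinds of parts.

- **Groups.** There are $M$ groups, each with $m$ links indexed by $1,\dots,m$. These are the *own links* of $\mathcal G_d$. Their success probability is $1-e^{-\eta/T_{d-1}}\le c$.
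- **Clocks.** For each group $g$ and each *phase* $j\in\{1,\dots,k\}$, there is a copy $A_{gj}$ of $\mathcal G_{d-1}$.
- **Masks.** For each phase $j$ and each $S\subseteq\{1,\dots,m\}$ of size $m_j$, there are $M/K_j$ copies of $\mathcal G_{d-1}$ labeled $(j,S)$.

The $N$ clocks and $N$ masks are the *children* of $\mathcal G_d$, and they keep their internal interference. We say that two parts conflict if every link of one interferes with every link of the other. The additional conflicts are exactly these.

1. Any two groups conflict, any two clocks conflict, and any two masks conflict.
2. The clock $A_{gj}$ conflicts with all groups other than $g$, and with all masks whose phase is not $j$.
3. A mask labeled $(j,S)$ conflicts with all own links whose index is not in $S$.

We use $\mathcal G_D$ with frame length $T=T_D$. It has at most $Mm(2N)^D$ links. Since $D=O(1+\ln r)$ for fixed $\epsilon$, both size bounds hold for some $K=K(\epsilon,c)$.

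### B. A Per-Slot Policy

We define recursively a policy that serves $\mathcal G_d$ in $T_d$ slots. It goes through the phases in order. Each phase has one block of $T_{d-1}$ slots for each group.

At the start of phase $j$, each group that has not been abandoned requests an index set $S$ of size $m_j$. The set is uniform among those that contain as many of the group's undelivered packets as possible. The $M$ masks of phase $j$ are then assigned bijectively to the groups, so that as many requests as possible are matched by the label of the mask. Ties are broken uniformly. A group whose request is not matched is abandoned.

In the block of group $g$, the policy recursively serves both $A_{gj}$ and the mask assigned to $g$. Unless $g$ has been abandoned, in every slot of the block it also transmits the undelivered packets of $g$ with indices in $S$. This respects all conflicts, and every child is served exactly once. It therefore suffices to bound the loss of an own link.

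Suppose first that all requests were granted. The groups would be independent, and the number of undelivered packets in each would follow (7). By symmetry, the number $Z_S$ of requests for $S$ in phase $j$ would be $\mathrm{Bin}(M,1/K_j)$.

Under the natural coupling, the actual requests are a subset of these. The expected number of groups abandoned in phase $j$ is thus at most
$$\sum_SE[(Z_S-M/K_j)^+]\le K_j\sqrt{M/K_j}\le\epsilon M/k.$$
So the expected fraction of own packets lost is at most $2\epsilon+\epsilon$. The rule is symmetric in the groups and in the indices, so each own link has loss probability at most $3\epsilon$. This proves the first claim.

### C. One Level Under an $r$-Round Policy

Fix an $r$-round policy, adding empty rounds if necessary. The nested copies form a tree with root $\mathcal G_D$. A copy $v$ of $\mathcal G_d$ is *active* in a slot if any of its links, including those of its descendants, is scheduled. Define $x(v)\in\mathbb R_+^r$ by
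$$x_i(v)=\frac{\text{number of slots of round $i$ in which $v$ is active}}{T_d}.$$
For $d\ge1$, let $\Delta(v)$ be the average of $\|x(w)-x(v)\|$ over the children $w$ of $v$.

A slot in which $v$ is active is *regular* if both a clock and a mask of $v$ are active, and *irregular* otherwise. Exactly two children are active in a regular slot, and at most one in an irregular slot. If $I$ is the number of irregular slots, it follows that
$$\frac1{2N}\sum_wx(w)\le x(v)\ \text{ coordinatewise},\qquad \frac I{2T_d}\le\Delta(v).\tag{8}$$

Let $F(s)=1-\exp(1-(1+s/r)^r)$. With $\Pi=(1+s/r)^r$, we have $F'(s)=\Pi^{1-1/r}e^{1-\Pi}$, which decreases for $\Pi\ge1$. Thus $F$ is increasing and concave on $[0,\infty)$, and $F(1)=\alpha_r$.

**Lemma 2.** For $d\ge1$, the expected fraction of the own packets of $v$ that are delivered is at most
$$E\big[F(\|x(v)\|)+\min\{1,4k\Delta(v)\}\big]+6\epsilon.\qquad ◇$$

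*Proof.* Fix a group $g$, and let $u_i$ be the fraction of its packets that are undelivered after round $i$. If $u_{i-1}>0$, let $h_i$ be $\eta/T_{d-1}$ times the average number of attempts that round $i$ makes on the packets undelivered at its start.

Suppose $g$ transmits in a regular slot. The active clock must be $A_{gj}$ for some $j$, and the active mask must then have phase $j$. So at most $m_j$ links of $g$ transmit. Let $I_{gi}$ count the irregular slots of round $i$ in which $g$ transmits. Then
$$h_i\le\eta\sum_jx_i(A_{gj})\min\Big\{1,\frac{e^{-\eta(j-1)}}{u_{i-1}}\Big\}+\frac{\eta I_{gi}}{T_{d-1}}.$$
Comparison with an integral gives $\eta\sum_j\min\{1,e^{-\eta(j-1)}/u\}\le\eta+1+\ln(1/u)$. Hence
$$h_i\le x_i(v)\big(1+\eta+\ln(1/u_{i-1})\big)+f_{gi},\tag{9}$$
where
$$f_{gi}=\eta\sum_j|x_i(A_{gj})-x_i(v)|+\frac{\eta I_{gi}}{T_{d-1}}.$$
Put $f_g=\sum_if_{gi}$. Only one group transmits in any slot, so (8) and $\eta\le1$ give
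$$\frac1M\sum_gf_g\le2\eta k\Delta(v)+\frac{\eta kI}{T_d}\le4k\Delta(v).\tag{10}$$

Next we control the fluctuations of $u_i$, uniformly in $r$. Let $\mathcal F_i$ be generated by the policy's seed and the outcomes of the first $i$ rounds. Set $Q_0=1$ and
$$Q_i=Q_{i-1}\,E[u_i\mid\mathcal F_{i-1}]/u_{i-1},$$
with $Q_i=Q_{i-1}$ if $u_{i-1}=0$. The sequence $Q_i$ is positive, predictable and nonincreasing, and $u_i/Q_i$ is a martingale. The schedule of round $i$ is $\mathcal F_{i-1}$-measurable, so Jensen's inequality gives $Q_i\ge Q_{i-1}e^{-h_i}$ when $u_{i-1}>0$.

Given $\mathcal F_{i-1}$, the packets succeed independently in round $i$. Therefore
$$\mathrm{Var}(u_i\mid\mathcal F_{i-1})\le E[u_{i-1}-u_i\mid\mathcal F_{i-1}]/m.$$
Stop the martingale just before $Q_i$ falls below $\epsilon$, which is allowed because $Q_i$ is predictable. The stopped martingale has variance at most $1/(m\epsilon^2)$. By Kolmogorov's inequality, except with probability at most $1/(m\epsilon^4)\le\epsilon$,
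$$u_i\ge(1-\epsilon)Q_i\quad\text{for all $i$ with }Q_i\ge\epsilon.\tag{11}$$

Suppose (11) holds. Let $i^*$ be the first $i$ with $Q_i<\epsilon$, or $r$ if there is none. In both cases $u_r\ge Q_{i^*}-\epsilon$. Write $z_i=\ln(1/Q_i)$. For $1\le i\le i^*$, (9) and (11) give
$$1+2\eta+z_i\le(1+x_i(v))(1+2\eta+z_{i-1})+f_{gi}.$$
By the inequality of arithmetic and geometric means, $\prod_i(1+x_i(v))$ is at most $\Pi=(1+\|x(v)\|/r)^r$. Therefore
$$z_{i^*}\le\Pi-1+(2\eta+f_g)\Pi.$$
Since $\Pi e^{1-\Pi}\le1$, this gives $Q_{i^*}\ge e^{1-\Pi}-2\eta-f_g$. Hence
$$1-u_r\le F(\|x(v)\|)+f_g+5\epsilon.$$

Now average over $g$ and apply (10). The groups that violate (11) add at most $\epsilon$ in expectation. The term $4k\Delta(v)$ may be truncated at one because the delivered fraction is at most one. ∎

### D. Averaging Over Levels

Let $w_0$ be the root, and let $w_{t+1}$ be a uniformly chosen child of $w_t$, independently of the run of the policy.

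**Lemma 3.** For every fixed run, with expectations taken over the path,
$$E[F(\|x(w_t)\|)]\le\alpha_r\ \text{ for all }t,\qquad \frac1D\sum_{t<D}E[\min\{1,4k\Delta(w_t)\}]\le2\epsilon.\qquad ◇$$

*Proof.* By (8), each coordinate of $x^t=x(w_t)$ is a non-negative supermartingale, and $\|x^0\|\le1$. The first claim follows from Jensen's inequality.

Let $\tau$ be the first $t$ with $\|x^t\|>1/\epsilon$. The maximal inequality gives $Pr(\tau\le D)\le\epsilon$. Since $x^{t+1}\le Nx^t$, the process stopped at $\tau$ stays in $\{x\ge0:\|x\|\le R\}$. On this set, the function
$$\Phi(x)=\sum_ix_i\big(\ln(x_i/R)-1\big)$$
is nonincreasing in each coordinate and takes values in $[-R(1+\ln r),0]$. By Cauchy–Schwarz, its second derivative in a direction $\delta$ is $\sum_i\delta_i^2/x_i\ge\|\delta\|^2/R$. So for $t<\tau$,
$$\Phi(x^{t+1})\ge\Phi(x^t)+\nabla\Phi(x^t)\cdot(x^{t+1}-x^t)+\frac{\|x^{t+1}-x^t\|^2}{2R}.$$
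Coordinates where $x^t$ vanishes stay at zero and are omitted here. Both the gradient and the conditional drift are non-positive, so the linear term has non-negative conditional mean. Summing,
$$\sum_{t<D}E\big[1_{\{t<\tau\}}\|x^{t+1}-x^t\|^2\big]\le2R^2(1+\ln r).$$
Since $\Delta(w_t)=E[\|x^{t+1}-x^t\|\mid w_t]$, Cauchy–Schwarz and the choice of $D$ give
$$\frac1D\sum_{t<D}E[1_{\{t<\tau\}}\Delta(w_t)]\le R\sqrt{\frac{2(1+\ln r)}D}\le\frac\epsilon{4k}.$$
The event $\tau\le D$ contributes at most another $\epsilon$ to the truncated average. ∎

Choose $t$ uniformly from $\{0,\dots,D-1\}$, and then choose an own link $l$ of $w_t$ uniformly. Lemmas 2 and 3 show that the mean of $\mu_l$ is at most $\alpha_r+8\epsilon$. This proves the second claim. ∎

## Appendix C: Proof of Theorem 3

**The give-up count exists.** Let $0<q<1$ and $R_n=Pr(X^+>n)/q^n$. Given $X=x\le n$, we have $X^+>n$ exactly when $[v_n,v_{x-1})$ contains no grid point. This has probability $(1-r(v_{x-1}-v_n))^+$. Setting $j=n-x+1$,
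$$R_n=1+\sum_{j=1}^ncq^{-j}\big(1-rv_n(q^{-j/2}-1)\big)^+.$$
Thus $R_0=1$ and $R_n$ is nondecreasing, so (2) defines a distribution on $\{1,2,\dots,\infty\}$.

**Giving up too early is rare.** Let $g$ be the smallest point of $(\mathbb Z+\xi)/r$ that is at least $v_n$. Then $g-v_n$ is uniform on $[0,1/r)$. If $g<1$, there is a poll after some attempt $j\le n$ with $v_j\le g$, so
$$Pr(X^+>n\mid\xi)\le q^j\le g^2.$$
The bound $g^2$ is trivial if $g\ge1$. With $s=1/(rv_n)$, averaging over $\xi$ gives $R_n\le1+s+s^2/3$. Hence $Pr(\Gamma\le n)=1-1/R_n\le s$, and
$$Pr(\Gamma<X)=\sum_{n\ge1}cq^nPr(\Gamma\le n)\le\frac cr\sum_{n\ge1}q^{n/2}=\frac{q+\sqrt q}r.$$

**The throughput guarantee.** Fix the seed of $\rho$. The vector $X'$ has the law of $X$. So $Y=y_l(X'_{-l})$ has the same law as under per-slot feedback, and it is independent of $(X_l,\xi_l,\Gamma_l)$.

By Fact 1, link $l$ gets $\min\{X'_l,Y\}$ attempts. Since $X_l^+\ge X_l$, its packet is delivered whenever $X_l\le\Gamma_l$ and $X_l\le Y$. Given $X_l$, these two events are independent, and both have probabilities that are nonincreasing in $X_l$. Chebyshev's association inequality gives
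$$Pr(X_l\le\Gamma_l,\ X_l\le Y)\ge Pr(X_l\le\Gamma_l)\,\mu_l(\rho).\tag{12}$$
This proves the guarantee, and hence $\gamma_r^{\rm poll}\ge1-2/r$.

**The upper bound.** Take $n$ colocated links with a common deadline, $q=e^{-1/n}$ and $T=n^2$. Each $X_l$ has mean and standard deviation at most $n+1$. With per-slot feedback, serving the packets one after another therefore delivers an expected fraction $1-o(1)$ as $n\to\infty$.

Consider any $r$-poll policy. Fix a link $l$, the seed and $X_{-l}$. In the run where $l$ always fails, let $n_1\le\dots\le n_r$ be its attempt counts at its polls, and let $n_{r+1}$ be its total count. Unused polls are placed at the end of the frame. Put $n_0=0$ and $u_i=q^{n_i}$.

If $X_l>n_{i-1}$, the actual run makes at least $n_i$ attempts. So the conditional loss probability is $u_{r+1}$, and the conditional mean number of attempts, divided by $n$, is at least
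$$\sum_{i=1}^{r+1}u_{i-1}\ln\frac{u_{i-1}}{u_i}\ge\sum_{i=1}^{r+1}\Big[u_{i-1}-u_i+2\big(\sqrt{u_{i-1}}-\sqrt{u_i}\big)^2\Big]\ge1-u_{r+1}+\frac{2(1-\sqrt{u_{r+1}})^2}{r+1}.$$
The first inequality uses $-2\ln z\ge2(1-z)+(1-z)^2$ with $z=\sqrt{u_i/u_{i-1}}$. The second is Cauchy–Schwarz.

The last expression is convex in $u_{r+1}$, and the total number of attempts is at most $n^2$. If $\delta$ is the loss probability averaged over links, Jensen's inequality gives
$$1\ge1-\delta+\frac{2(1-\sqrt\delta)^2}{r+1}.$$
Thus $\delta\ge2/(\sqrt{r+1}+\sqrt2)^2$. Letting $n\to\infty$ completes the proof. ∎

## Appendix D: Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* The lower bound is the usual independent sampling argument (cf. [5]). In each slot $t$, schedule $s_t(X')$ for a fresh independent copy $X'$ of $X$. This respects the windows and uses no feedback. Let $\sigma_t=Pr(l\in s_t(X'))$. By Fact 1, $c_l\sum_t\sigma_t=\mu_l(\rho)$. So packet $l$ is delivered with probability
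$$1-\prod_t(1-c_l\sigma_t)\ge1-e^{-\mu_l(\rho)}\ge(1-1/e)\mu_l(\rho).$$

For the upper bound, place $W$ copies of the colocated network of Appendix C in consecutive disjoint windows. Per-slot feedback delivers an expected fraction $1-o(1)$ as $n\to\infty$.

Under an $r$-round policy, all but at most $r-1$ windows lie within a single round. Whether a given window does so is decided before any of its packets is sent, and in that case so is its schedule. By Jensen's inequality, such a window delivers an expected fraction at most $1-1/e$. The overall expected fraction is therefore at most $1-1/e+(r-1)/W$. Let $W,n\to\infty$. ∎

*Proof of Corollary 2.* We may assume $r>16$. Both regions are compact, convex and closed downward, so it suffices to compare the maxima of $\sum_lw_l\mu_l$ for each $w\ge0$.

By Theorem 2 of [2], in a colocated network with one packet per link, a common deadline and independent channels, the per-slot maximum is attained by always serving the pending link with the largest $w_lc_l$. Number the links in this order. Put $p=\lceil\sqrt r\rceil$ and $T'=(1-p/r)T$, and let $\rho$ be this greedy policy stopped after $T'$ slots. The greedy policy's expected reward per slot is nonincreasing in time, so $\rho$ earns at least a fraction $1-p/r$ of the maximum.

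Apply the rule of Section IV-A with $p$ polls. The polls and $\Gamma_l$ cut the attempts on packet $l$ into at most $p+1$ segments, whose lengths are known in advance. The packet is *finished* after $X'_l$ attempts. In each of $r$ equal rounds, go through the unfinished packets in order, giving each the rest of its current segment, until the round is full or the packets are exhausted. The report at the end of the round answers all polls that are due.

Suppose packet $l$ is never finished. Then it completes a segment in at most $p$ rounds, and every other round is filled entirely by packets $1,\dots,l$. In all cases, therefore, it receives at least
$$\min\Big\{X'_l,\ \Big(T'-\sum_{j<l}X'_j\Big)^+\Big\}=\min\{X'_l,\,y_l(X'_{-l})\}$$
attempts. So (12) applies, and the retained fraction is at least $(1-2/p)(1-p/r)\ge1-4/\sqrt r$. ∎
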